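# Dense Submatrices and Subgraphs of Size $n^{\alpha}$, $1/2<\alpha<1$: Worst-Case Approximation Beyond the Log-Density Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can we approximate the densest block of a nonnegative matrix when at most $k$ of its $n$ rows and columns may be reported? Does the spectrum help when the data are adversarial? For $k=n^{\alpha}$, the best known ratio for this problem, and for Densest $k$-Subgraph, has been the log-density bound $n^{\alpha(1-\alpha)+\varepsilon}$ of 2010. For $\alpha>1/2$, spectral methods were known to do better on random and semi-random inputs.

We improve the bound by a polynomial factor on all inputs. For every fixed $\alpha\in(1/2,1)$ and $\varepsilon>0$, with $k=\Theta(n^\alpha)$, a randomized polynomial-time algorithm achieves ratio $O(n^{e(\alpha)+\varepsilon})$, where
$$e(\alpha)\le \alpha(1-\alpha)-\tfrac1{20}(2\alpha-1)(1-\alpha)^2 .$$
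At $\alpha=2/3$, a sharper evaluation lowers the exponent from $2/9$ to $16/75$. Density means arithmetic average mass (average degree). The result covers two-way tensors and graphs with nonnegative weights.

**Additional Key Words and Phrases:** dense submatrix, Densest $k$-Subgraph, size bounds, log-density, spectral algorithms

## 1. INTRODUCTION

Suppose that an auditor has a table of payments from accounts to merchants, and enough staff to examine $k$ of the $n$ parties. Which $k$ parties transact most heavily among themselves? Can the auditor trust the answer if fraudsters have shaped the rest of the table?

Shin, Hooi and Faloutsos [2018] pose this task as dense-subtensor detection with size bounds (their Problem 2). Their peeling method M-Zoom has an approximation guarantee when there is no upper bound on the size. With an upper bound, their method M-Biz guarantees only local optimality. The spectral methods they compare against carry no guarantee.

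The upper bound is difficult already for matrices, where it gives the bipartite Densest $k$-Subgraph problem. For $k=n^\alpha$, Bhaskara et al. [2010] achieve ratio $n^{\alpha(1-\alpha)+\varepsilon}$, the *log-density bound*. Sherali–Adams linear programs with nearly logarithmically many rounds cannot improve its exponent [Chlamtáč and Manurangsi 2018]. For $\alpha\le 1/2$, sum-of-squares relaxations of small polynomial degree cannot either [Jones et al. 2023].

For $\alpha>1/2$, Bhaskara et al. showed that a semidefinite program does better on random graphs. Their argument needs the nontrivial eigenvalues of the background graph to be small, and an arbitrary graph may have polynomially many large ones. We obtain an improvement without any assumption on the spectrum.

**Theorem 1 (Main Theorem).** *Fix $\alpha\in(1/2,1)$ and $\varepsilon>0$. Let $G$ be an $n$-vertex graph with nonnegative edge weights, let $k=\Theta(n^\alpha)$, and let $1\le k_0\le k$. A randomized polynomial-time algorithm finds, with probability at least $1-1/n$, a set of between $k_0$ and $k$ vertices whose average weighted degree is within a factor $O(n^{e(\alpha)+\varepsilon})$ of the best such set. The exponent $e(\alpha)$, given in Definition 2, satisfies*
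$$e(\alpha)\le \alpha(1-\alpha)-\tfrac1{20}(2\alpha-1)(1-\alpha)^2 .$$

**Table I: Exponent of $n$ in the worst-case ratio.** The new values are verified in Section 5.

| $\alpha$ | 3/5 | 2/3 | 3/4 | 4/5 | 9/10 |
|---|---|---|---|---|---|
| Peeling [Asahiro et al. 2000] | 0.4000 | 0.3333 | 0.2500 | 0.2000 | 0.1000 |
| Log-density [Bhaskara et al. 2010] | 0.2400 | 0.2222 | 0.1875 | 0.1600 | 0.0900 |
| **This paper** | **0.2366** | **0.2134** | **0.1782** | **0.1521** | **0.0853** |

To our knowledge, this is the first polynomial-time algorithm that beats the log-density bound by a polynomial factor on all graphs, for any $\alpha$. It does not improve the ratio $n^{1/4+\varepsilon}$ at $k=\sqrt n$, and its running time is a large polynomial.

The method has three parts.

- **Peeling tests the spectrum.** We peel around the largest entries of each row of a spectral filter. Either this finds a dense block, or it certifies that the rows are spread out (Lemma 6).
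- **Spread-out rows give a seed.** S-Zoom (Spectral Zoom) builds a high-order tensor from the filter. One of its slices yields a vertex set that is unusually well correlated with the optimum (Theorem 2).
- **The seed gives a dense block.** C-Zoom (Caterpillar Zoom) runs the search of Bhaskara et al. with every second step confined to the seed (Theorem 3).

Section 2 fixes notation. Sections 3 and 4 describe the two methods, and Section 5 evaluates the exponent. Section 6 discusses earlier work and Section 7 concludes. Two routine proofs are in the Appendix.

## 2. NOTATIONS AND DEFINITIONS

### 2.1. Notations

A two-way tensor is a weighted bipartite graph, with one vertex for each row and each column. We work with general loopless graphs on a set $V$ of $n$ vertices.

For an unweighted graph, $A$ is the adjacency matrix and $\Gamma(X)$ is the set of vertices with a neighbor in $X$. We write $e(X,U)$ for the number of adjacent ordered pairs in $X\times U$. An edge *meets* $X$ if it has an endpoint in $X$.

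The matrix $I_X$ is the coordinate projection onto $X$, $\mathbf e_v$ is a standard basis vector, and $\circ$ is the entrywise product. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a vector $f$, $\mathrm{top}_a(f)$ is the set of its $a$ largest coordinates, with ties broken by a fixed order.

The numbers $\alpha$, $\varepsilon\in(0,1)$, $\gamma$ and $t$ are constants. We write $f\lesssim g$ if $f\le C(\log n)^Cg$, where $C$ depends only on these and on the constants in $k=\Theta(n^\alpha)$. We assume that $n$ is large, since bounded instances can be solved exhaustively.

**Table II: Table of symbols.**

| Symbol | Definition |
|---|---|
| $j,\ J$ | $j=1/(1-\alpha)>2$ and $J=\lfloor j\rfloor$ |
| $q$ | $n^{1-\alpha}$, so that $n=q^j$ and $k=\Theta(q^{j-1})$ |
| $\gamma$ | a parameter in $(0,\,1-2/j]$ |
| $\sigma$ | $q^{(1+\gamma)/2}$, the target ratio |
| $t,\ u$ | an even integer $t\ge2$, and $u=(t+1)/2$ |
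| $\theta$ | $\lceil\log^2 n\rceil$ |
| $\Delta$ | $\lceil 4\theta n/k\rceil$, so that $q\lesssim\Delta\lesssim q$ and $\Delta\le k$ |

The value $\gamma=1-2/j$ gives $\sigma=n^{\alpha(1-\alpha)}$. Any smaller $\gamma$ beats the log-density bound.

### 2.2. Density Measure and Exponent

**Definition 1 (Density).** For nonempty $U\subseteq V$, let $M_U$ be the total weight of the edges inside $U$, and let $\rho(U)=2M_U/|U|$.

On a two-way tensor, $\rho$ is the arithmetic average mass $\rho_{ari}$ of Shin et al.

**Definition 2 (Admissibility).** For $\gamma$ and $t$ as in Table II, put
$$L=\max\{\gamma J,\ \gamma(J+1)+j-J-1\},\qquad c_i=u\gamma(i-1)+(u-1)(j-i+\gamma),$$
$$r=uL+\min\{u\gamma J,\ c_1,\ c_J\},\qquad b=\frac{2(j-2-j\gamma)}{2j-3-\gamma}\in[0,1).$$
The pair $(\gamma,t)$ is *admissible* if
$$r/t\ \ge\ j-2+b. \tag{1}$$
The exponent $e(\alpha)$ is the infimum of $(1+\gamma)/(2j)$ over admissible pairs.

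The left side of (1) measures the seed that S-Zoom supplies. The right side measures the seed that C-Zoom needs. In Sections 3 and 4 we fix an admissible pair.

### 2.3. Problem Definition

**Problem 1 (Densest Block with Size Bounds).** **(1) Given:** a graph with nonnegative weights and integers $1\le k_0\le k$. **(2) Find:** a set $U$ maximizing $\rho(U)$. **(3) Among:** sets with $k_0\le|U|\le k$.

Densest $k$-Subgraph is the case $k_0=k$. It suffices to solve the following unweighted problem.

**Problem 2 (Gap Version).** **(1) Given:** an unweighted graph in which some set of at most $k$ vertices has density at least $\sigma n^{\varepsilon}$. **(2) Find:** a set of at most $2k$ vertices with density at least $\theta$.

**Lemma 1.** *A polynomial-time algorithm for Problem 2 gives a randomized polynomial-time $O(\sigma n^\varepsilon)$-approximation for Problem 1, with failure probability at most $1/n$.*

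*Proof.* See Appendix A. ∎

## 3. PROPOSED METHOD: S-ZOOM (SPECTRAL ZOOM)

### 3.1. Common Outline and the Peeling Test

Every output comes from one routine, PEEL$(X)$. It splits $X$ into $\lceil |X|/k\rceil$ pieces of size at most $k$. For each piece $X'$, it takes the graph of edges meeting $X'$ and repeatedly deletes a vertex of degree less than $\theta$.

If a nonempty set $C$ survives, the whole algorithm stops. Its output is $C\cap X'$ together with $\min\{|C\cap X'|,|C\setminus X'|\}$ vertices of $C\setminus X'$. If nothing survives for any piece, we say that $X$ *passes*.

An output of PEEL solves Problem 2. It has at most $2k$ vertices. If it is all of $C$, its minimum degree is at least $\theta$. Otherwise, half of its vertices each have at least $\theta$ neighbors in the other half.

For $Y\subseteq V$, let $H(Y)$ be the set of $k$ vertices with the most neighbors in $Y$.

```
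Algorithm 1: Common outline
1  PEEL(H(V)), then delete all edges meeting H(V)
2  seeds ← S-Zoom()                          ▷ Algorithm 2
3  for each Y in seeds: C-Zoom(Y)            ▷ Algorithm 3
4  report failure
```

**Lemma 2.** *Suppose that $X$ passes.*

*(a) The edges meeting $X$ can be oriented with all out-degrees at most $\theta\lceil|X|/k\rceil$. In particular, if $|X|\le k$, then every set $U$ contains at most $\theta|U|$ of these edges.*

*(b) If $|X|\ge k\ge|U|$, then $e(X,U)\le6\theta|X|$.*

*(c) Let $|X|\le k$ and $P\subseteq X$. If each vertex of $P$ has at least $h\ge4\theta$ neighbors in $U$, then $|\Gamma(P)\cap U|\ge h|P|/(4\theta)$.*

*(d) If $X=H(Y)$ and $|Y|\ge k$, then each vertex outside $X$ has at most $4\theta|Y|/k$ neighbors in $Y$.*

*Proof.* (a) Assign each edge to one piece that it meets. Orient it away from the endpoint that was deleted first when that piece was peeled.

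(b) By (a), each piece $X'$ has $e(X',U)\le2\theta(|X'|+k)$. There are at most $2|X|/k$ pieces.

(c) The set $P\cup(\Gamma(P)\cap U)$ contains at least $h|P|/2$ edges meeting $X$. By (a), $h|P|/2\le\theta(|P|+|\Gamma(P)\cap U|)$.

(d) By (a), $e(X,Y)\le2\theta(k+|Y|)\le4\theta|Y|$. So some vertex of $X$ has at most $4\theta|Y|/k$ neighbors in $Y$, and no vertex outside $X$ has more. ∎

**Standing assumption.** Through the proof of Theorem 3, the input satisfies the promise of Problem 2 and every set given to PEEL passes. We will reach a contradiction.

**Lemma 3.** *After line 1 of Algorithm 1, the maximum degree is at most $\Delta$. Moreover, some nonempty set $S$ with $|S|\le k$ induces minimum degree at least $d:=\sigma n^\varepsilon/4$.*

*Proof.* The first claim is Lemma 2(d) with $Y=V$. By Lemma 2(a), the promised set keeps density at least $\sigma n^\varepsilon-2\theta\ge2d$. A graph of average degree at least $2d$ has a subgraph of minimum degree at least $d$. ∎

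From now on, $A$ and $\Gamma$ refer to the graph after line 1. We fix $S$ and put $x=\mathbf 1_S/\sqrt{|S|}$. The *quality* of a nonempty set $Y$ is $|Y\cap S|^2/|Y|$. The trivial seed $V$ has quality at most $k^2/n=\Theta(q^{j-2})$.

### 3.2. Algorithm

S-Zoom uses three objects.

**The filter.** For an integer $\lambda\ge\sigma$, let
$$\Pi_\lambda=\phi_\lambda(A),\qquad \phi_\lambda(z)=\frac{z^{2J+2}}{z^{2J+2}+\lambda^{2J+2}}.$$
This rational matrix stands in for the projection onto the eigenvalues of magnitude at least $\lambda$. We have
$$0\le\phi_\lambda(z)\le|z/\lambda|^i\quad(0\le i\le J+1),\qquad \phi_\lambda(z)\ge\tfrac12\quad(|z|\ge\lambda). \tag{2}$$

**The probe.** For each $i=1,\dots,J+1$, PROBE$(X)$ splits $X$ into as few pieces as possible of size at most $\max\{1,\lfloor k/\Delta^{i-1}\rfloor\}$. For each piece $X'$, it calls PEEL on $X',\Gamma(X'),\dots,\Gamma^{i-1}(X')$.

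**The tensor.** Let $m=\lceil3/\varepsilon\rceil$, $p=tm+2$ and $\Pi=\Pi_\lambda$. For $\mathbf v=(v_1,\dots,v_t)\in V^t$, let
$$D_{\mathbf v}=\mathrm{diag}(\Pi \mathbf e_{v_1}\circ\dots\circ\Pi \mathbf e_{v_t}).$$
Define the $p$-way tensor
$$Z(v,\mathbf v_1,\dots,\mathbf v_m,w)=\mathbf e_w^{\top}\,\Pi D_{\mathbf v_m}\Pi\cdots\Pi D_{\mathbf v_1}\Pi\, \mathbf e_v .$$
Fixing the first $s$ indices, for $0\le s<p$, gives a subtensor $Z'$. Its *profile* is the vector $f$ with $f(v)=\|Z'(v,\cdot,\dots,\cdot)\|_F$. Note that $\|f\|=\|Z'\|_F$.

```
Algorithm 2: S-Zoom
1  seeds ← ∅
2  for λ = ⌈σ⌉, 2⌈σ⌉, 4⌈σ⌉, ... while λ ≤ n
3      Π ← Π_λ ;  Q ← Π²
4      for each v in V and each a = 1..n
5          PROBE({v}) ;  PROBE(top_a(|Q e_v|))
6      for each profile f of Z and each a = 1..n
7          add top_a(f) to seeds
8  return seeds
```

### 3.3. Complexity and Accuracy Analyses

There are $n^{O(p)}$ seeds. All arithmetic is rational, since profiles can be sorted by their squares. So Algorithm 2 takes polynomial time.

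We first show that passing the probes limits the growth of walks.

**Lemma 4.** *If PROBE$(X)$ has been called, then for $0\le i\le J+1$,*
$$\|I_XA^i\|^2\lesssim q^i\,(1+|X|q^i/n).$$

*Proof.* The case $i=0$ is trivial. Let $B$ be a set that passes. By Lemma 2(a), the adjacency matrix of the edges meeting $B$ is $F+F^\top$, where $F$ is nonnegative, with row sums at most $\theta\lceil|B|/k\rceil$ and column sums at most $\Delta$. The product of these two bounds is at least $\|F\|^2$. Since $I_BA=I_B(F+F^\top)$,
$$\|I_BA\|^2\lesssim q\,(1+|B|/k).$$
Also $I_BA=I_BA\,I_{\Gamma(B)}$. Hence each piece $X'$ used for this value of $i$ satisfies
$$\|I_{X'}A^i\|^2\lesssim\prod_{h=0}^{i-1}q\,\bigl(1+|X'|\Delta^h/k\bigr).$$

If $\Delta^{i-1}\le k$, the product is $\lesssim q^i$, and the number of pieces is $\lesssim1+|X|q^i/n$.

Otherwise the pieces are singletons. For $h\le i-2\le J-1$ we have $\Delta^h\lesssim k$, so only the last factor exceeds $q$ by more than a polylogarithmic amount. The product is then $\lesssim q^i\cdot q^{i-1}/k\lesssim q^{2i}/n$.

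In both cases, the inequality $\|I_XA^i\|^2\le\sum_{X'}\|I_{X'}A^i\|^2$ completes the proof. ∎

**Lemma 5.** *Some $\lambda$ in line 2 satisfies $\omega:=x^\top\Pi_\lambda x\gtrsim\sigma/\lambda$.*

*Proof.* An eigenvalue $z\ge\lceil\sigma\rceil$ lies in $[\lambda,2\lambda)$ for some listed $\lambda$. So by (2), every eigenvalue satisfies $z\le\lceil\sigma\rceil+\sum_\lambda4\lambda\phi_\lambda(z)$. Since $x^\top Ax\ge d\ge2\lceil\sigma\rceil$, we get $\sum_\lambda4\lambda\,x^\top\Pi_\lambda x\ge\sigma$. The sum has $O(\log n)$ terms. ∎

Fix this $\lambda$. Let $\Pi=\Pi_\lambda$, $Q=\Pi^2$ and
$$R=\max_v\sum_w|Q_{vw}|^{t+1}.$$

**Lemma 6 (Rows Are Spread Out).** $R\lesssim(\sigma/\lambda)^{2(t+1)}q^{-r}$.

*Proof.* By (2), $\Pi^2\preceq(A/\lambda)^{2i}$. Since $q/\sigma^2=q^{-\gamma}$, Lemma 4 gives, for every probed set $X$ and $0\le i\le J+1$,
$$\|I_X\Pi\|^2\lesssim(\sigma/\lambda)^{2i}\,q^{-\gamma i}\max\{1,\ |X|/q^{j-i}\}. \tag{3}$$
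Apply this to $X=\{v\}$ with $i=J$ and with $i=J+1$. Both indices are at least 2, and $\lambda\ge\sigma$. Therefore
$$\|\Pi \mathbf e_v\|^2\lesssim(\sigma/\lambda)^4q^{-L}.$$

Let $z_1\ge\dots\ge z_n$ be the absolute values of the entries of $Q\mathbf e_v$, and let $X$ index the first $a$ of them. Put
$$\mu(a)=\min_{0\le i\le J}q^{-\gamma i}\max\{1,\ a/q^{j-i}\}.$$
The set $X$ was probed, so (3) gives
$$a z_a^2\le\|I_X\Pi\,\Pi \mathbf e_v\|^2\lesssim\mu(a)\,(\sigma/\lambda)^4q^{-L}.$$
Divide by $a$, raise to the power $u$, and sum over $a$. Using $\sum_a 1/a\lesssim1$, we obtain
$$\sum_az_a^{t+1}\lesssim(\sigma/\lambda)^{2(t+1)}\,q^{-uL}\max_{1\le a\le n}a^{1-u}\mu(a)^u .$$

It remains to bound the maximum. For $a\le q^{j-J}$, the index $i=J$ gives $a^{1-u}\mu(a)^u\le q^{-u\gamma J}$. Every other $a$ lies in $[q^{j-i},q^{j-i+1}]$ for some $1\le i\le J$. Split this interval at $a_i=q^{j-i+\gamma}$.

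- For $a\le a_i$, index $i$ gives the bound $a\,q^{-u(\gamma i+j-i)}$, which increases with $a$.
- For $a\ge a_i$, index $i-1$ gives the bound $a^{1-u}q^{-u\gamma(i-1)}$, which decreases with $a$.

Both bounds equal $q^{-c_i}$ at $a=a_i$. Since $c_i$ is affine in $i$, it is at least $\min\{c_1,c_J\}$. The claim follows from the definition of $r$. ∎

The next lemma shows that $Z$ has small norm but takes a large value at $x$. We write $Z[x]$ for the contraction of every mode of $Z$ with $x$.

**Lemma 7.** *(a) $\|Z\|_F^2\le nR^m$. (b) $Z[x]\ge\omega\,\bigl(\omega^{t+1}|S|^{-t/2}\bigr)^m$.*

*Proof.* (a) For any vector $\xi$,
$$\sum_{\mathbf v\in V^t}\|\Pi D_{\mathbf v}\xi\|^2=\sum_{w,w'}\xi_w\xi_{w'}Q_{ww'}\Bigl(\sum_v\Pi_{wv}\Pi_{w'v}\Bigr)^t=\sum_{w,w'}\xi_w\xi_{w'}Q_{ww'}^{t+1}\le R\|\xi\|^2 .$$
The last step holds because the norm of a symmetric matrix is at most its largest absolute row sum. Apply this inequality $m$ times, and then use $\sum_v\|\Pi \mathbf e_v\|^2\le n$.

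(b) Put $g=\Pi x$, $y=\Pi^{1/2}x$ and $K=\Pi^{1/2}\mathrm{diag}(g^{\circ t})\Pi^{1/2}$. By multilinearity, $Z[x]=y^\top K^my$. The matrix $K$ is positive semidefinite because $t$ is even.

We have $\|y\|^2=\omega$, and the mean of $g$ over $S$ is $\omega/\sqrt{|S|}$. By convexity,
$$y^\top Ky=\sum_wg_w^{t+2}\ge|S|\bigl(\omega/\sqrt{|S|}\bigr)^{t+2}=\omega^{t+2}|S|^{-t/2}.$$
Jensen's inequality over the eigenvalues of $K$ gives $y^\top K^my\ge\omega\,(y^\top Ky/\omega)^m$. ∎

**Lemma 8.** *Suppose that $Z\neq0$ and $Z[x]\ge\kappa^p\|Z\|_F$ with $\kappa>0$. Then some seed has quality at least $\kappa^2|S|/(1+\ln n)$.*

*Proof.* Let $\kappa_1$ be the largest value of $\langle x,f\rangle/\|f\|$ over nonzero profiles $f$. We claim that each subtensor $Z'$ obtained by fixing a prefix, with $s$ free modes, satisfies $|Z'[x]|\le\kappa_1^s\|Z'\|_F$. This is trivial for $s=0$. For $s>0$, let $f$ be the profile of $Z'$. Since $x\ge0$, induction gives
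$$|Z'[x]|\le\sum_vx_v\,\kappa_1^{s-1}f(v)\le\kappa_1^s\|f\|=\kappa_1^s\|Z'\|_F .$$
Hence $\kappa_1\ge\kappa$.

Take a profile $f$ attaining $\kappa_1$, with sorted entries $f_1\ge\dots\ge f_n\ge f_{n+1}=0$. Let $c$ be the largest value of $\langle x,\mathbf 1_Y\rangle/\sqrt{|Y|}$ over the sets $Y=\mathrm{top}_a(f)$. Then
$$\kappa\|f\|\le\langle x,f\rangle\le c\sum_a(f_a-f_{a+1})\sqrt a\le c\sum_a\frac{f_a}{\sqrt a}\le c\|f\|\sqrt{1+\ln n}.$$
The set attaining $c$ has quality $c^2|S|$. ∎

**Theorem 2 (Seed Guarantee of S-Zoom).** *Under the standing assumption, some seed has quality $\gtrsim q^{j-2+b}\,n^{-\varepsilon}$.*

*Proof.* In Lemmas 5 and 6 the powers of $\sigma/\lambda$ cancel. Together with (1), this gives
$$\omega^{2(t+1)}/R\gtrsim q^r\ge q^{t(j-2+b)} .$$
Let $\kappa_0^2=q^{j-2+b}/|S|$, which is at most $n$. By Lemma 7 and $\omega\gtrsim1/n$,
$$\frac{Z[x]}{\|Z\|_F}\ge\frac{\omega}{\sqrt n}\Bigl(\frac{\omega^{2(t+1)}}{R\,|S|^t}\Bigr)^{m/2}\gtrsim n^{-3/2}\kappa_0^{\,p-2}\ge n^{-5/2}\kappa_0^{\,p}.$$
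So Lemma 8 applies with $\kappa^2\gtrsim\kappa_0^2\,n^{-5/p}$. Finally, $5/p\le\varepsilon$. ∎

## 4. PROPOSED METHOD: C-ZOOM (CATERPILLAR ZOOM)

### 4.1. Algorithm

C-Zoom first enlarges the seed to at least $k$ vertices. It then uses the two moves of Bhaskara et al. [2010]. A *hair* step intersects a large set with the neighborhood of one vertex. A *backbone* step replaces a small set by its neighborhood. Every second backbone step is confined to the seed, which makes the sets grow more slowly.

```
Algorithm 3: C-Zoom(Y)
1  repeat ⌈2/ε⌉+1 times: if |Y| < k then PEEL(Y) and Y ← Γ(Y)
2  if |Y| < k then return
3  PEEL(H(Y)) ;  V_1 ← Y ;  V_2 ← V \ H(Y)
4  lists ← { {v} : v in V_1 }
5  repeat ⌈2/ε⌉+1 times                              ▷ one round
6      for i = 1, 2
7          PEEL every B in lists
8          replace each B with |B| > k by the n sets B ∩ Γ(v),
               v in V, and PEEL these sets           ▷ hair
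9          replace each B by Γ(B) ∩ V_(3−i)          ▷ backbone
```

### 4.2. Complexity and Accuracy Analyses

Algorithm 3 creates $n^{O(1/\varepsilon)}$ sets for each seed, so it takes polynomial time.

**Theorem 3 (Combination of S-Zoom and C-Zoom).** *For every admissible pair and all large $n$, Algorithm 1 solves Problem 2 in deterministic polynomial time.*

*Proof.* Suppose that every call to PEEL passes. Let $Y$ be the seed from Theorem 2.

**Step 1: enlarging the seed.** Suppose that $|Y|<k$. Lemma 2(c) gives $|\Gamma(Y)\cap S|\gtrsim d\,|Y\cap S|$, while $|\Gamma(Y)|\le\Delta|Y|$. So replacing $Y$ by $\Gamma(Y)$ multiplies the quality by $\gtrsim d^2/q\ge n^{2\varepsilon}/16$. For large $n$, the factor is at least $n^\varepsilon$.

A positive quality lies in $[1/n,n]$, so at most $2/\varepsilon$ replacements can occur. After line 1 we therefore have $|Y|\ge k$, and the quality has not decreased.

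Put $P=Y\cap S$ and $\eta=|P|/k\le1$. Since $k=\Theta(q^{j-1})$, the quality bound reads
$$1\le|Y|/k\lesssim\eta^2q^{1-b}n^\varepsilon. \tag{4}$$
In particular, $\eta\gtrsim q^{-1/2}n^{-\varepsilon/2}$. Hence $d\eta\gtrsim n^{\varepsilon/2}$, and $d\eta\ge16\theta$ for large $n$.

**Step 2: a regular part of the optimum.** We have $e(P,S)\ge d|P|$. By Lemma 2(a), $S$ contains at most $\theta k$ edges meeting $H(Y)$. These account for at most $2\theta k\le d|P|/2$ ordered pairs. So $P\times(S\cap V_2)$ contains at least $d|P|/2$ adjacent pairs.

View these pairs as a bipartite graph. Repeatedly delete a left vertex of degree below $d/4$ or a right vertex of degree below $d\eta/4$. This removes fewer than $d|P|/4+kd\eta/4=d|P|/2$ pairs. We are left with nonempty sets $P_i\subseteq S\cap V_i$, for $i=1,2$, such that:

- each vertex of $P_1$ has at least $d/4$ neighbors in $P_2$;
- each vertex of $P_2$ has at least $d\eta/4$ neighbors in $P_1$.

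**Step 3: a potential.** Let
$$\beta=\frac{2j-3-\gamma}{2(j-1)}.$$
Since $\gamma\le j-2$, we have $1/2\le\beta<1$. Direct substitution gives $(j-1)(1-\beta)=(1+\gamma)/2$ and $(2-b)\beta=1+\gamma$. Thus
$$k^{1-\beta}=\Theta(\sigma),\qquad q^{(2-b)\beta}=\sigma^2. \tag{5}$$
For nonempty $B\subseteq V_i$, define
$$\Phi_i(B)=|B\cap P_i|\,/\,|B|^\beta .$$
This potential never exceeds $n$. We follow one set through the algorithm, starting from a singleton in $P_1$, which has potential 1.

*Hair step.* Let $|B|>k$. The minimum degree in $S$ gives
$$\sum_{v\in S}|B\cap\Gamma(v)\cap P_i|\ge d\,|B\cap P_i| .$$
By concavity, Lemma 2(b) and (5),
$$\sum_{v\in S}|B\cap\Gamma(v)|^\beta\le k^{1-\beta}e(B,S)^\beta\lesssim\sigma|B|^\beta .$$
So some $v\in S$ multiplies the potential by $\gtrsim d/\sigma=n^\varepsilon/4$. For large $n$, this choice does not decrease it. The new set has at most $\Delta\le k$ vertices.

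Every backbone step is therefore applied to a set of size at most $k$ that has passed, and Lemma 2(c) applies to it.

*Backbone step from $V_1$ to $V_2$.* The numerator of the potential grows by a factor $\gtrsim d$. The size grows by a factor of at most $\Delta$. So the potential is multiplied by $\gtrsim d\,q^{-\beta}$.

*Backbone step from $V_2$ to $V_1$.* The numerator grows by a factor $\gtrsim d\eta$. By Lemma 2(d) and (4), the size grows by a factor $\lesssim\eta^2q^{1-b}n^\varepsilon$. So the potential is multiplied by
$$\gtrsim d\,\eta^{1-2\beta}q^{-(1-b)\beta}n^{-\varepsilon\beta}\ \ge\ d\,q^{-(1-b)\beta}n^{-\varepsilon}.$$
Here we used $\eta\le1$ and $1/2\le\beta<1$.

**Step 4: the contradiction.** By (5), a full round multiplies the potential by
$$\gtrsim d^2q^{-(2-b)\beta}n^{-\varepsilon}=n^\varepsilon/16 .$$
For large $n$, the factor is at least $n^{\varepsilon/2}$. After $\lceil2/\varepsilon\rceil+1$ rounds the potential exceeds $n$, which is impossible. Hence some call to PEEL stops the algorithm, and its output solves Problem 2. ∎

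*Proof of Theorem 1.* We have $\sigma=n^{(1+\gamma)/(2j)}$. Choose an admissible pair with $(1+\gamma)/(2j)\le e(\alpha)+\varepsilon/2$. Apply Theorem 3 and Lemma 1 with $\varepsilon/2$ in place of $\varepsilon$. Theorem 4 below shows that admissible pairs exist and gives the stated bound on $e(\alpha)$. ∎

## 5. EVALUATION OF THE EXPONENT

This section answers three questions about Definition 2.

### 5.1. Q1. Is There a Gain for Every $\alpha\in(1/2,1)$?

**Theorem 4.** *For every $j>2$, the pair $\gamma=(1-\frac2j)(1-\frac1{10j})$, $t=2$ is admissible. Hence*
$$e(\alpha)\le\alpha(1-\alpha)-\tfrac1{20}(2\alpha-1)(1-\alpha)^2 .$$

*Proof.* See Appendix B. ∎

### 5.2. Q2. How Large Is the Gain at Particular Sizes?

Theorem 4 favors a simple formula over the best constant. Table III lists the admissible pairs behind Table I. Each row can be checked by substitution into Definition 2.

**Table III: Admissible pairs.** The last two columns are rounded up.

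| $\alpha$ | $j$ | $t$ | $\gamma$ | $r/t$ | $j-2+b$ | $(1+\gamma)/(2j)$ |
|---|---|---|---|---|---|---|
| 3/5 | 2.5 | 2 | 0.183 | 0.549 | 0.5468 | 0.2366 |
| 2/3 | 3 | 2 | 0.28 | 1.12 | 1.1177 | 0.2134 |
| 3/4 | 4 | 2 | 0.425 | 2.13125 | 2.13115 | 0.1782 |
| 4/5 | 5 | 4 | 0.521 | 3.126 | 3.1220 | 0.1521 |
| 9/10 | 10 | 6 | 0.706 | 8.119 | 8.1154 | 0.0853 |

In particular, $e(2/3)\le16/75$.

### 5.3. Q3. What Happens as $\alpha\to1$?

Peeling has ratio $O(q)$, and the log-density bound is $q^{1-(1-\alpha)}$. Our method asymptotically doubles this saving in the exponent.

**Theorem 5.** *As $\alpha\to1$, we have $e(\alpha)\le(1-\alpha)\bigl(1-(2-o(1))(1-\alpha)\bigr)$.*

*Proof.* Averaging the two terms that define $L$, with weights $1-\gamma$ and $\gamma$, gives
$$L\ge\gamma(j-1+\gamma). \tag{6}$$
Fix an even $t$ and a constant $c$ with $2<c<4t/(t+1)$. Let $\gamma=1-c/j$ and let $j\to\infty$.

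Then $L\ge j-c-o(1)$ and $c_1=(u-1)j-o(1)$. The other two terms in the minimum are $uj-O(1)$, so they eventually exceed $c_1$. Hence
$$r/t-(j-2)\ge2-\frac{c(t+1)}{2t}-o(1).$$
The right side tends to a positive constant, while $b\to0$. So the pair is admissible for large $j$, and $(1+\gamma)/2=1-\frac c2(1-\alpha)$. Taking $t$ large lets $c$ approach 4. ∎

## 6. RELATED WORK

**Dense blocks with size bounds.** With only a lower bound on the size, peeling gives constant ratios for graphs [Andersen and Chellapilla 2009] and for tensors of fixed order [Shin et al. 2018]. With an upper bound, peeling gives $O(n/k)$ [Asahiro et al. 2000], and Feige, Kortsarz and Peleg [2001] achieve a ratio slightly below $n^{1/3}$.

The closest earlier work is Bhaskara et al. [2010]. The dependence of their ratio on $\alpha$ is stated in [Chlamtáč et al. 2016, Theorem 5.1]. From these lines of work we take the removal of high-degree vertices, the local search around a candidate set, and the hair and backbone steps. Section 4 adapts the argument of Bhaskara et al. to a seed.

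**Limits of the log-density method.** The Sherali–Adams gaps of Chlamtáč and Manurangsi [2018] match the log-density bound throughout the range of $k$. Theorem 1 shows that for $\alpha>1/2$ these gaps overstate the worst-case difficulty of the problem. The sum-of-squares gaps of Jones et al. [2023] cover $\alpha\le1/2$, so our improvement starts exactly where their evidence of optimality ends. Earlier gains for $\alpha>1/2$ concern random or semi-random models [Bhaskara et al. 2010; Khanna and Louis 2020].

**Sparse vectors in eigenspaces.** Barak et al. [2012] relate small-set expansion to hypercontractivity of the top eigenspace. Barak, Kelner and Steurer [2014] use fourth moments to find sparse vectors in low-dimensional subspaces. Hopkins and Tiegel [2026] approximate $2\to q$ norms through partial contractions of moment tensors, which resemble our matrices $\Pi D_{\mathbf v}\Pi$. Lemmas 7 and 8 follow this line of thought, using long products of such contractions.

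The bound on the norm of an oriented graph in Lemma 4 is due to Hayes [2006]. Lemma 6 is in the spirit of eigenvector delocalization on graphs with few short cycles [Brooks and Lindenstrauss 2013]. Here the hypothesis on cycles is replaced by a peeling test whose failure solves the problem.

## 7. CONCLUSION

We gave a polynomial-time method for finding dense blocks in nonnegative matrices and weighted graphs, under a size bound $k=\Theta(n^\alpha)$ with fixed $\alpha\in(1/2,1)$.

- **More accurate:** its ratio is polynomially smaller than the log-density bound (Theorems 1, 4 and 5).
- **Worst-case:** it assumes nothing about randomness, expansion or the spectrum of the input.
- **General in the constraints:** it handles upper and lower size bounds together, including Densest $k$-Subgraph.

We do not reach the ratio $\sqrt{n/k}$ that spectral methods attain on random graphs. Whether that ratio is possible in the worst case remains open, as do extensions to tensors of order three or more and to other density measures.

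## APPENDIX

### A. Proof of Lemma 1

Let $\tau=\sigma n^\varepsilon$. We may assume that some weight is positive.

**Weights.** First ignore $k_0$. Let $U^*$ be a densest set of size at most $k$, and let $\rho^*$ be its density. Let $W$ be the largest edge weight, so $W\le\rho^*\le nW$. If $W\ge\rho^*/(8\tau)$, the heaviest edge is good enough.

Otherwise, one of the scales $s=2^hW$, for $0\le h\le\log_2n$, satisfies
$$\rho^*/(8\tau)<s\le\rho^*/(4\tau).$$
For each scale, keep every edge independently with probability equal to its weight divided by $s$, and run the algorithm for Problem 2 on the sample. Return the best of these outputs and the heaviest edge, measured by the original weights.

Consider the correct scale. The expected number of sampled edges in $U^*$ is at least $2\tau|U^*|$. By the Chernoff bound, the promise of Problem 2 holds except with probability $e^{-\Omega(\tau)}$.

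A set $U$ with $\rho(U)\le2s$ has at most $|U|$ sampled edges in expectation. It has at least $\theta|U|/2$ of them with probability at most $2^{-\theta|U|/2}$. Summing over all such sets gives at most $\sum_{a\ge1}n^a2^{-\theta a/2}=n^{-\omega(1)}$.

So, except with probability $n^{-\omega(1)}$, we find a set of at most $2k$ vertices with density at least $\rho^*/(8\tau)$.

**Upper bound.** Deleting a vertex of least weighted degree does not decrease $M_U/\binom{|U|}2$. Shrinking a set from at most $2k$ vertices to $k$ in this way loses a factor of at most $(2k-1)/(k-1)\le3$ in density. This gives ratio $\Lambda=24\tau$ when there is no lower bound.

**Lower bound.** Now let $U^*$ be optimal for Problem 1, with mass $M^*$ and density $\rho^*$. Start from $U=\emptyset$. While $|U|<k_0$ and some edge of positive weight is not inside $U$, do the following: set the weights inside $U$ to zero, run the algorithm above, and add its output to $U$. Each iteration enlarges $U$, so there are at most $n$ iterations.

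After each iteration, record $U$. If its size is below $k_0$, pad the recorded copy to $k_0$. If its size is above $k$, shrink the copy to $k$. Return the best recorded set.

If at some point $|U|<k_0$ and $M_U\ge M^*/2$, the padded set has density at least $\rho^*/2$.

Otherwise, $U^*$ has remaining density at least $\rho^*/2$ in every iteration. Each added set then has remaining density at least $\rho^*/(2\Lambda)$. No edge is counted twice, so the final set has $\rho(U)\ge\rho^*/(2\Lambda)$ and $k_0\le|U|\le2k$. Shrinking it loses a factor of at most 3.

The total failure probability is $n^{-\omega(1)}$. ∎

### B. Proof of Theorem 4

Let $\gamma_0=1-2/j=2\alpha-1$. Then $0.95\gamma_0\le\gamma\le\gamma_0$ and $j-2-j\gamma=\gamma_0/10$. Put $E=r/2-j\gamma$. Condition (1) becomes
$$E\ge\frac{\gamma_0}{10}\Bigl(1+\frac2{2j-3-\gamma}\Bigr).$$
The denominator $2j-3-\gamma$ is at least $2j-4+2/j$. This is at least 1 for $j\ge2$, and at least $9/5$ for $j\ge5/2$. So it suffices to prove that $E\ge\gamma/2$ for $j\le5/2$, and that $E\ge\gamma/4$ for all $j$. Let $\varphi=j-J$, and recall that $u=3/2$.

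**Case $J=2$.** Here $\gamma\le\varphi/j\le\min\{\varphi/2,\,1/3\}$. Therefore
$$c_1=\tfrac12(1+\varphi+\gamma)\ge3\gamma,\qquad c_2=\tfrac32\gamma+\tfrac12(\varphi+\gamma)\ge3\gamma .$$
The minimum in the definition of $r$ is thus $u\gamma J=3\gamma$. With $\delta=3-j$, we have $L=2\gamma+\max\{0,\gamma-\delta\}$, and so
$$E=\delta\gamma+\tfrac34\max\{0,\gamma-\delta\}.$$
This proves both claims when $\delta\ge1/4$.

If $\delta<1/4$, then $\gamma\ge0.95\cdot\frac3{11}>\frac14$. For this fixed $\gamma$, the expression $\delta\gamma+\frac34(\gamma-\delta)$ decreases in $\delta$, and it is at least $\gamma/4$ at $\delta=1/4$. Hence $E\ge\gamma/4$.

**Case $J\ge3$.** We consider each term that may attain the minimum.

- If it is $u\gamma J$, then $L\ge\gamma J$ gives $E\ge\frac32\gamma J-\gamma(J+1)\ge\gamma/2$.
- If it is $c_J$, then $L\ge\gamma J$ gives
$$E\ge\gamma\Bigl(\frac{J-1}2-\varphi\Bigr)+\frac\varphi4\ge\gamma(1-\varphi)+\frac\varphi4\ge\frac\gamma4 .$$
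- If it is $c_1$, then (6) and $j(1-\gamma)\ge2$ give
$$E\ge\frac{j(1-\gamma)-(3\gamma+1)(1-\gamma)}4\ge\frac{1-2\gamma+3\gamma^2}4\ge\frac\gamma4 .$$

So the pair is admissible. Finally,
$$\frac{1+\gamma}{2j}=\frac{1+\gamma_0}{2j}-\frac{\gamma_0}{20j^2}=\alpha(1-\alpha)-\tfrac1{20}(2\alpha-1)(1-\alpha)^2. \qquad ∎$$

## REFERENCES

R. Andersen and K. Chellapilla. 2009. Finding dense subgraphs with size bounds. In *WAW*.

Y. Asahiro, K. Iwama, H. Tamaki, and T. Tokuyama. 2000. Greedily finding a dense subgraph. *Journal of Algorithms* 34.

B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. 2012. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*.

B. Barak, J. Kelner, and D. Steurer. 2014. Rounding sum-of-squares relaxations. In *STOC*.

A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. 2010. Detecting high log-densities: an $O(n^{1/4})$ approximation for Densest $k$-Subgraph. In *STOC*. arXiv:1001.2891.

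S. Brooks and E. Lindenstrauss. 2013. Non-localization of eigenfunctions on large regular graphs. *Israel Journal of Mathematics* 193.

E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, and G. Rabanca. 2016. The Densest $k$-Subhypergraph problem. In *APPROX*. arXiv:1605.04284.

E. Chlamtáč and P. Manurangsi. 2018. Sherali–Adams integrality gaps matching the log-density threshold. In *APPROX*. arXiv:1804.07842.

U. Feige, G. Kortsarz, and D. Peleg. 2001. The dense $k$-subgraph problem. *Algorithmica* 29.

T. Hayes. 2006. A simple condition implying rapid mixing of single-site dynamics on spin systems. In *FOCS*.

S. Hopkins and S. Tiegel. 2026. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.

C. Jones, A. Potechin, G. Rajendran, and J. Xu. 2023. Sum-of-squares lower bounds for Densest $k$-Subgraph. In *STOC*. arXiv:2303.17506.

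Y. Khanna and A. Louis. 2020. Planted models for the Densest $k$-Subgraph problem. arXiv:2004.13978.

K. Shin, B. Hooi, and C. Faloutsos. 2018. Fast, accurate, and flexible algorithms for dense subtensor mining. *ACM Transactions on Knowledge Discovery from Data* 12.
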